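# Buying Data at an Auction: The Exact Price of Information Asymmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

A data broker with a limited budget buys records from owners whose valuations and privacy requirements are both hidden. We determine what this hidden information can cost, for an arbitrary query. The yardstick is an omniscient broker that pays owners exactly their costs, but reaches each owner only with probability $\rho$ and holds only a fraction $\beta$ of the budget. Dominant-strategy mechanisms match its accuracy on every query and every prior if and only if $\rho+\beta\le1$. For independent owners, Bayesian mechanisms do so if and only if $\rho\ln\frac1{1-\beta}\le\beta$. When $\rho=\beta$, the thresholds are $1/2$ and $1-1/e$. Neither result assumes diminishing returns or a large market. For a prescribed accuracy, the first frontier is attained without a prior and under a hard budget, by a pay-as-bid auction with one lottery bonus. For single-minded owners, constant $\rho$ and $\beta$ suffice even when neither a prior nor an accuracy is given.

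## 1 Introduction

Data marketplaces let a broker pay individuals for the use of their records. Consider a broker that has a fixed budget and wants to compute a statistic, or fit a model, from such records. It meets three difficulties. Each owner demands some level of *privacy*. There is *information asymmetry*, since the broker knows neither this demand nor the owner's price. Finally, the broker's objective is *accuracy*, which need not be additive or even subadditive: one record may be useless without others.

Ghosh and Roth (2011) studied owners whose cost is linear in the privacy they lose. Zhang, Beltran and Liu (2020) introduced *single-minded* owners, who have a fixed price and a hard privacy requirement. Their SingleMindedQuery (SMQ) mechanism maximises the expected total privacy purchased, as a proxy for accuracy on three kinds of query. They leave open the treatment of hidden privacy requirements and of richer queries. Behind both problems is a more basic one: how much accuracy does the broker lose because it must provide incentives?

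**Contribution.** We answer this question for all queries and all privacy cost functions at once. No fixed multiple of the budget compensates for hidden information. A fixed multiple of both the budget and the *market* does, and we find the exact trade-off.

Compare a truthful broker that has budget $B$ with an omniscient broker that has budget $\beta B$ and reaches each owner with probability $\rho$.

| The truthful broker is given | Incentives | Budget holds | It can always match if and only if | Theorems |
|---|---|---|---|---|
| a required accuracy, no prior | dominant strategy | always | $\rho+\beta\le1$ | 1, 5 |
| any prior | dominant strategy | in expectation | $\rho+\beta\le1$ | 3, 5 |
| an independent prior | Bayesian | in expectation | $\rho\ln\frac1{1-\beta}\le\beta$ | 4, 6 |

Matching involves no approximation factor. In particular, twice the market and twice the budget are worth as much as full information. The third row is the setting of Zhang et al., extended to hidden privacy requirements and arbitrary queries.

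Theorem 2 covers a broker that is given neither a prior nor a required accuracy. With single-minded owners and a hard budget, it can match the omniscient broker with $(\rho,\beta)=(1/49,1/6)$ at every accuracy level simultaneously. With the linear costs of Ghosh and Roth, no constants suffice.

**Related work.** Work on buying private data mostly fixes the statistical task. Ghosh and Roth (2011) treat counts, Dandekar, Fawaz and Ioannidis (2012) treat linear predictors, and Fallah et al. (2022) treat mean estimation. Hu, Wainwright and Bates (2026) rank data sellers by their price per unit of Fisher information.

Budget-feasible mechanism design (Singer, 2010) seeks a fraction of the omniscient value on the whole market. Singer showed that no useful fraction is possible for general objectives. Guarantees are known for subadditive objectives (Bei et al., 2012; Neogi, Pashkovich and Swamy, 2025a), and for multidimensional costs against a benchmark that omits one seller (Neogi et al., 2025b). Balkanski and Hartline (2016) approximate the best Bayesian mechanism for submodular objectives.

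The closest result is that of Anari, Goel and Nikzad (2014), who obtain the tight ratio $1-1/e$ for additive objectives in large markets. The lottery in our Lemma 4 and the distribution in Theorem 6 extend theirs. Bergemann, Heumann and Morris (2025) study related sharing rules for one seller. What Theorem 4 adds is that the one-seller guarantee passes, without loss, to any number of sellers and any objective. Its proof uses duality in the manner of Cai, Devanur and Weinberg (2016).

Trading information for competition goes back to Bulow and Klemperer (1996). Babaioff, Goldner and Gonczarowski (2020) use this idea to reach the first best in double auctions. With complementary sellers, truthful procurement can overpay by an unbounded factor (Archer and Tardos, 2002), and this is the obstacle our mechanisms must overcome. Paying incentives through a random rebate is due to Babaioff, Kleinberg and Slivkins (2010). Letting two random groups set each other's targets is due to Fiat et al. (2002).

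## 2 Preliminaries

**PDP queries.** A dataset $\vec d=(d_1,\dots,d_n)$ has one entry per owner. Entries and query outputs may lie in arbitrary spaces.

**Definition 1** (Jorgensen, Yu and Cormode, 2015). Let $a\in[0,\infty)^n$. A randomised algorithm $\Phi$ satisfies *$a$-personalised differential privacy* ($a$-PDP) if
$$\Pr[\Phi(\vec d)\in Z]\le e^{a_i}\Pr[\Phi(\vec d')\in Z]$$
for every $i$, every event $Z$, and all datasets $\vec d,\vec d'$ that differ only in entry $i$.

If $a_i=0$, the algorithm does not need $d_i$.

**Procurement mechanism.** Fix an arbitrary finite set $E$ of positive privacy levels, and put $E_0=E\cup\{0\}$. A *purchase* is a vector $a\in E_0^n$. It selects the owners in $S(a)=\{i:a_i>0\}$.

Owner $i$ has a hidden cost function $c_i:E_0\to[0,\infty]$ with $c_i(0)=0$. Write $c(a)=\sum_i c_i(a_i)$. A mechanism maps reported cost functions to a random purchase $a$ and payments $p_i$, with total $P=\sum_i p_i$. The utility of owner $i$ is $p_i-c_i(a_i)$. We use the following properties.

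**(1) Incentive compatibility (IC).** A mechanism is *dominant-strategy IC* (DSIC) if truthful reporting maximises an owner's expected utility over the mechanism's coins, whatever the others report. It is *Bayesian IC* (BIC) if this holds on average over the other owners' true costs.

**(2) Individual rationality (IR).** Under *ex post IR*, a truthful owner's utility is never negative. Under *interim IR*, its expectation given her own cost function is not negative.

**(3) Budget feasibility (BF).** *Ex post BF* means that $P\le B$ always. *BF in expectation* means that $\mathbb E P\le B$ under the prior.

We need one standard fact (Myerson, 1981). Suppose an owner's type $\theta$ ranges over an interval, and reporting $t$ gives her expected cost $\theta x(t)$. Then IC makes $x$ non-increasing. Together with IR, it implies that her expected payment is at least
$$\theta x(\theta)+\int_\theta^{\theta'}x(t)\,dt\qquad\text{for every type }\theta'\ge\theta.\tag{1}$$

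## 3 Privacy-aware data owners

We keep two assumptions of Zhang et al. (2020), applying the second to the whole cost function.

**(A1)** Purchased entries are verifiable.

**(A2)** The cost functions are independent of the data, so purchases and payments reveal nothing about the entries.

**Definition 2.** An owner is *single-minded*, with valuation $\theta_i\ge0$ and privacy requirement $\varepsilon_i\in E$, if $c_i(s)=\theta_i$ for $0<s\le\varepsilon_i$ and $c_i(s)=\infty$ for $s>\varepsilon_i$.

Both parameters are hidden. An IR mechanism never exceeds a truthful owner's requirement, since that would give her infinite cost.

*Remark:* The owners of Ghosh and Roth (2011) have *linear costs* $c_i(s)=v_is$. Theorems 1, 3 and 4 allow arbitrary cost functions. The matching lower bounds need only single-minded owners with $\varepsilon_i=1$.

## 4 Data query mechanism

A data query mechanism makes a purchase $a$ and then runs an $a$-PDP algorithm. We summarise the second stage by its *loss* $L(a)\in\mathbb R$. This may be the least mean squared error of an $a$-PDP algorithm, its least probability of missing the answer by more than $\alpha$, or the test error of a fixed private learner. By (A2), $L$ does not depend on the reports. Unless stated otherwise, $L$ is an arbitrary function on $E_0^n$.

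*Remark:* The proxy used by SMQ can give the wrong rate. Suppose we estimate the bias, uniform on $[0,1]$, of a coin from which the entries are drawn. Let $B=1$ and let valuations be uniform on $[0,1]$. Let $k^4$ owners have requirement $1/k$, and let $k^3$ have requirement $1$. SMQ offers the prices $\varepsilon_i/\|\vec\varepsilon\|_2$ and buys at most $2k^{3/2}$ entries on average. Even without noise, $N$ entries leave mean squared error $1/(6N+12)$, so its error is $\Omega(k^{-3/2})$. Offering $k^{-2}$ to the first group spends the same budget, and the Laplace mechanism then has error $O(k^{-2})$.

Let $W_\rho$ contain each owner independently with probability $\rho$.

**Definition 3.** An *omniscient broker* sees the costs and $W_\rho$, chooses a purchase with $S(a)\subseteq W_\rho$, and pays $c(a)$. Under a hard budget $b$, its loss is the random variable
$$L^*_{\rho,b}=\min\{L(a):S(a)\subseteq W_\rho,\ c(a)\le b\}.$$
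Given a prior on costs, $\mathrm{OPT}(\rho,b)$ is the infimum of its expected loss over randomised choices with $\mathbb E c(a)\le b$.

Thus $\mathrm{OPT}(\rho,b)\le\mathbb E L^*_{\rho,b}$. If owners are sampled from a population and the query concerns that population, the omniscient broker simply has a market of $\mathrm{Bin}(n,\rho)$ owners. The benchmark is weak for queries that need almost every entry, but Theorem 5 shows that some thinning is unavoidable.

On the truthful side, let $\mathrm{DS}(B)$ be the infimum of expected loss over DSIC, ex post IR mechanisms with $\mathbb E P\le B$. Define $\mathrm{BAY}(B)$ in the same way for BIC, interim IR mechanisms. The next lemma removes the budget constraint.

**Lemma 1.** *Let $V$ be $\mathrm{DS}$ or $\mathrm{BAY}$, and let $\beta>0$. Suppose that for every $\lambda>0$,*
$$\inf\ \mathbb E[\lambda L(a)+\beta P]\ \le\ \mathbb E\min_{S(a)\subseteq W_\rho}[\lambda L(a)+c(a)],\tag{2}$$
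*where the infimum is over the corresponding mechanisms, with no budget constraint. Then $V(B)\le\mathrm{OPT}(\rho,\beta B)$ for all $B>0$.*

*Proof.* Mechanisms can be mixed, and buying nothing is allowed. So $V$ is finite, convex and non-increasing on $[0,\infty)$, and has a subgradient $-\mu\le0$ at $B$. IR gives $\mathbb E P\ge0$. Hence, for $\mu'>\mu$, every mechanism satisfies
$$\mathbb E L(a)+\mu'\,\mathbb E P\ge V(B)+\mu B.$$
The right side of (2) is at most $\lambda\,\mathrm{OPT}(\rho,\beta B)+\beta B$. Taking $\lambda=\beta/\mu'$ gives $V(B)+\mu B\le\mathrm{OPT}(\rho,\beta B)+\mu'B$. Now let $\mu'$ decrease to $\mu$. ∎

## 5 TicketQuery (TQ)

Suppose the broker wants some purchase from a family $\mathcal G$, such as $\{a:L(a)\le\ell\}$. It gives each owner a lottery ticket. It pays the selected owners their bids, and honours only the largest of their tickets.

> **Algorithm 1: TQ, with family $\mathcal G$ and budget $B$**
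>
> 1. Collect the reports. Draw independent tickets $R_i$, uniform on $[0,B]$.
> 2. Using the reported costs, put $\mathrm{bill}(a)=c(a)+\max_{i\in S(a)}R_i$, with $\mathrm{bill}(0)=0$.
> 3. Choose $a\in\mathcal G$ with the least bill. If no bill is at most $B$, fail and buy nothing.
> 4. Pay each selected owner her reported cost. Pay the selected owner with the largest ticket that ticket's value as a bonus.

**Lemma 2.** *For every $\mathcal G$, TQ is DSIC, ex post IR and ex post BF.*

*Proof.* The total payment is the bill, and every reported cost is covered. It remains to prove DSIC.

Fix the reports and tickets of everyone except $i$, and let $i$ report $\hat c_i$. When $R_i=r$, put
$$m(r)=\min\Big\{B,\ \min_{a\in\mathcal G}\mathrm{bill}(a)\Big\}.$$
Let $m_{-i}$ be the same minimum restricted to purchases with $a_i=0$. It depends on neither $\hat c_i$ nor $r$. At $r=B$, any purchase that selects $i$ has bill at least $B$, so $m(B)=m_{-i}$.

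The function $m$ is a minimum of finitely many continuous piecewise linear functions. Outside finitely many points, its slope equals the slope of the option chosen. That slope is $1$ if $i$ receives the bonus, and $0$ otherwise. Her expected bonus is therefore
$$\frac1B\int_0^B r\,m'(r)\,dr=m(B)-\frac1B\int_0^Bm(r)\,dr=m_{-i}-\mathbb E\,m(R_i).$$
If her true cost function is $c_i$, her expected utility is
$$m_{-i}-\mathbb E\big[m(R_i)-\hat c_i(a_i)+c_i(a_i)\big].$$
The bracket is the bill of the chosen option, recomputed with her true cost and with failure counted as $B$. A truthful report makes TQ minimise this quantity for every value of $R_i$. ∎

**Theorem 1.** *Run TQ with $\mathcal G=\{a:L(a)\le\ell\}$. For every cost profile, and simultaneously for all $\rho\in[0,1]$,*
$$\Pr[L(a)\le\ell]\ \ge\ \Pr\big[L^*_{\rho,(1-\rho)B}\le\ell\big].$$

*Proof.* Realise $W_\rho$ as $\{i:R_i\le\rho B\}$. A purchase from this set with cost at most $(1-\rho)B$ has bill at most $B$. ∎

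If no target $\ell$ is given, the market can supply one. Split the owners at random into two groups. Let $\ell_g$ be the least loss of a purchase from group $g$ with bill at most $B$. Run TQ on group 1 with target $L\le\ell_2$, and on group 2 with target $L<\ell_1$, using the same tickets.

Exactly one run succeeds, and neither group affects its own target, so the properties in Lemma 2 persist. The loss is at most $\max(\ell_1,\ell_2)$. For $\rho\le1/2$, the owners in one group with tickets at most $2\rho B$ are distributed as $W_\rho$. A union bound gives
$$\Pr[L(a)>\ell]\le2\Pr\big[L^*_{\rho,(1-2\rho)B}>\ell\big]\qquad\text{for all }\ell.$$

Single-mindedness lets us remove the factor 2, at the expense of the constants. The next theorem assumes that $L$ is non-increasing in each coordinate, as the optimal risk always is. Its proof is in Appendix A.

**Theorem 2.** *For single-minded owners and non-increasing $L$, there is a DSIC, ex post IR and ex post BF mechanism such that, for every cost profile and every $\ell$,*
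$$\Pr[L(a)\le\ell]\ \ge\ \Pr\big[L^*_{1/49,\,B/6}\le\ell\big].$$
*For linear costs this fails with any positive constants in place of $1/49$ and $1/6$.*

## 6 RandomMarketQuery (RMQ)

We now minimise expected loss. RMQ runs a Vickrey–Clarke–Groves (VCG) auction on a random part of the market. The more owners it admits, the less weight it gives to accuracy. Write
$$C(W,w)=\min_{S(a)\subseteq W}[wL(a)+c(a)].$$

> **Algorithm 2: RMQ, with parameters $\rho\in(0,1)$ and $\lambda>0$**
>
> 1. Put $\beta=1-\rho$. Draw $t\in[\rho,1]$ with density $\rho/(\beta t^2)$, and then draw $W=W_t$.
> 2. Put $w=w(t)=\lambda(1-t)/\beta$. Choose a purchase $a$ that attains $C(W,w)$.
> 3. Pay each $i\in W$ the amount $c_i(a_i)+C(W\setminus\{i\},w)-C(W,w)$.

For every outcome of the coins this is a VCG mechanism, so it is truthful and ex post IR. It uses no prior.

**Lemma 3.** *For every cost profile, RMQ satisfies the identity*
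$$\mathbb E\big[\lambda L(a)+(1-\rho)P\big]=\mathbb E\min_{S(a)\subseteq W_\rho}[\lambda L(a)+c(a)].$$

*Proof.* Given $t$, let $\ell(t)$, $k(t)$ and $r(t)$ be the expectations of $L(a)$, $c(a)$ and $P-c(a)$. Put
$$\Gamma(t)=\sum_W t^{|W|}(1-t)^{n-|W|}\,C(W,w(t))=w(t)\ell(t)+k(t).$$
Each $C(W,\cdot)$ is piecewise linear, and its slope is the loss of the chosen purchase outside finitely many points. So $\Gamma$ is Lipschitz.

Differentiating the weights $t^{|W|}(1-t)^{n-|W|}$ gives, by the Margulis–Russo formula,
$$\sum_i\mathbb E\big[C(W_t\cup\{i\},w)-C(W_t\setminus\{i\},w)\big]=-\frac{r(t)}t.$$
Differentiating through $w(t)$ gives $-\lambda\ell(t)/\beta$. Hence, almost everywhere,
$$\Gamma(t)-t\Gamma'(t)=\frac\lambda\beta\,\ell(t)+k(t)+r(t).$$
The left side equals $-t^2(\Gamma(t)/t)'$. Multiply by $\rho/t^2$ and integrate over $[\rho,1]$ to obtain
$$\mathbb E[\lambda L(a)+\beta P]=\Gamma(\rho)-\rho\,\Gamma(1).$$
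Since $w(1)=0$ and costs are non-negative, $\Gamma(1)=0$. Since $w(\rho)=\lambda$, the term $\Gamma(\rho)$ is the claimed right side. ∎

Lemmas 1 and 3 give the next theorem. Smaller values of $\beta$ are covered because $\mathrm{OPT}$ is non-increasing in the budget.

**Theorem 3.** *Let $\rho,\beta>0$ and $\rho+\beta\le1$. For every loss, every $B>0$ and every prior, however correlated,*
$$\mathrm{DS}(B)\le\mathrm{OPT}(\rho,\beta B).$$

## 7 Independent data owners

When the cost functions are independent, Bayesian incentives allow more. Throughout this section, $\rho,\beta\in(0,1)$ satisfy
$$\rho\ln\frac1{1-\beta}\le\beta.\tag{3}$$

We start with one owner. A *menu* assigns a price $p(s)$ to each $s\in E_0$, with $p(0)=0$. The owner picks a level that maximises $p(s)-c_i(s)$, with ties broken in a fixed order. Levels with negative prices are never picked.

**Lemma 4.** *For every $g:E_0\to\mathbb R$ there is a lottery over menus, with bounded prices, such that for every cost function $c_i$ the chosen level $s$ satisfies*
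$$\mathbb E[g(s)+\beta p(s)]=(1-\rho)g(0)+\rho\min_{s'}[g(s')+c_i(s')].$$

*Proof.* Put $\tau(s)=g(0)-g(s)$. Offer the menu $z\tau$, where $z\in[0,1]$ has density $\rho/(1-\beta z)$. By (3), the total mass is at most 1. With the remaining probability, offer nothing.

Let $u(z)=\max_s[z\tau(s)-c_i(s)]$. Then $u(0)=0$, and for almost every $z$ the chosen level has $\tau(s)=u'(z)$. Therefore
$$\mathbb E[\tau(s)-\beta p(s)]=\int_0^1\frac{\rho}{1-\beta z}(1-\beta z)u'(z)\,dz=\rho u(1).$$
Subtract both sides from $g(0)$. ∎

**Theorem 4.** *Under (3), for every loss, every $B>0$ and all independent cost distributions,*
$$\mathrm{BAY}(B)\le\mathrm{OPT}(\rho,\beta B).$$

*Proof.* We verify (2). Fix $\lambda>0$ and put $K=\lambda(\max L-\min L)$.

*Step 1: building mechanisms.* Let $\pi$ be any randomised rule from cost profiles to purchases, with no regard for incentives. Let $y_i(c_i)$ be the distribution of $a_i$ under $\pi$ given $c_i$. For each owner, take a lottery $\xi_i$ over menus with bounded prices. Let $x_i(c_i)$ be the distribution of her choice from it, and let $P_i$ be her expected payment under the prior.

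These objects define a mechanism. First draw $a$ from $\pi$. Then pass each $a_i$ through a maximal coupling of $y_i(c_i)$ with $x_i(c_i)$. Pay owner $i$ her expected price under $\xi_i$, conditional on her report and her final level.

By independence, each report gives her the same distribution of levels and the same expected payment as under $\xi_i$. So the mechanism is BIC and IR. Its value of $\mathbb E[\lambda L+\beta P]$ is at most
$$\mathbb E_\pi[\lambda L(a)]+\beta\sum_iP_i+K\sum_i\mathbb E\,\mathrm{TV}\big(y_i(c_i),x_i(c_i)\big),\tag{4}$$
where $\mathrm{TV}$ is total variation distance.

*Step 2: duality.* Expression (4) is the maximum, over measurable functions $\phi_i(c_i,s)\in[0,K]$, of
$$J=\mathbb E_\pi[\lambda L(a)]+\beta\sum_iP_i+\sum_i\mathbb E\big\langle\phi_i(c_i,\cdot),\,y_i(c_i)-x_i(c_i)\big\rangle.$$
We use the minimax theorem of Fan (1953). If $X$ is convex, $Y$ is compact Hausdorff and convex, and a real function is affine in each argument and continuous on $Y$, then $\inf_X\max_Y=\max_Y\inf_X$.

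Here $X$ is the set of pairs $(\pi,\xi)$, and $Y$ is the set of functions $\phi$ with the weak* topology of $L^\infty$. So it suffices to bound, for each fixed $\phi$,
$$\inf_{\pi,\xi}J=\mathbb E\min_a\Big[\lambda L(a)+\sum_i\phi_i(c_i,a_i)\Big]+\sum_im_i,\tag{5}$$
where $m_i=\inf_{\xi_i}\mathbb E[\beta p(s)-\phi_i(c_i,s)]$.

*Step 3: replacing one owner at a time.* Let $\tilde c_i=c_i$ if $i\in W_\rho$. Otherwise let $\tilde c_i$ be $0$ at level $0$ and infinite elsewhere. For any $g:E_0\to\mathbb R$, evaluate both terms on the left below using the lottery of Lemma 4. The $\phi_i$ terms cancel, and we get
$$\mathbb E\min_s[g(s)+\phi_i(c_i,s)]+m_i\ \le\ \mathbb E\min_s[g(s)+\tilde c_i(s)].$$
For $i=1,\dots,n$ in turn, condition on $(c_j,\tilde c_j)_{j\ne i}$ and apply this inequality to
$$g(s)=\min_{a:\,a_i=s}\Big[\lambda L(a)+\sum_{j<i}\tilde c_j(a_j)+\sum_{j>i}\phi_j(c_j,a_j)\Big].$$
This function is finite and independent of $(c_i,\tilde c_i)$. Each application replaces $\phi_i$ by $\tilde c_i$ and removes $m_i$, without decreasing (5). After $n$ applications we reach the right side of (2). Lemma 1 completes the proof. ∎

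## 8 Lower bounds

Both frontiers are exact. In this section $\rho,\beta\in(0,1)$, $E=\{1\}$, and all owners are single-minded.

**Instance 1: Parity query.** There are $M$ households of $m$ owners each. A fair bit $z$ is drawn. Independently, each household receives $m$ uniformly random bits with parity $z$. The query asks for this common parity, and $L(a)$ is the least error probability of an $a$-PDP algorithm.

Let $k(a)$ be the number of households bought in full, and put $\kappa=\frac12\tanh\frac12$. If $k(a)\ge1$, randomised response on one household's parity gives $L(a)\le\frac12-\kappa$.

For a bound in the other direction, flip one bit in every household, choosing an unbought bit where possible. This is a measure-preserving bijection between the cases $z=0$ and $z=1$, and it changes $k(a)$ bought entries. PDP gives $1-L(a)\le e^{k(a)}L(a)$, and so
$$L(a)\ge\tfrac12-\tfrac12\tanh\tfrac{k(a)}2\ge\tfrac12-\kappa\,k(a).\tag{6}$$

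The next lemma supplies the valuations. Write $|\theta|=\sum_i\theta_i$.

**Lemma 5.** *For $b\in(0,1)$ there is a distribution on one household's valuations, supported on $|\theta|\le b$, with the following property. Fix a DSIC, ex post IR mechanism and the other households' reports. Let $x(\theta)$ be the probability that the whole household is bought, and $Q(\theta)$ its expected total payment. Then*
$$\mathbb E[x(\theta)-Q(\theta)]\le(1-b)^m.$$

*Proof.* Draw a Poisson process $t_1<t_2<\cdots$ on $[0,b]$ with intensity $m/(1-t)$, and put $t_0=0$. Start from $\theta=0$, and add each increment $t_j-t_{j-1}$ to an independent, uniformly chosen coordinate. With $\mathbf e_i$ the $i$th unit vector, define
$$(\mathcal Tf)(\theta)=\sum_{i=1}^m\int_0^{b-|\theta|}\frac{f(\theta+t\mathbf e_i)}{1-|\theta|-t}\,dt.$$
The process is empty with probability $(1-b)^m$. The density of having exactly the points $t_1<\dots<t_j$, with given coordinates, is $(1-b)^m\prod_{l\le j}(1-t_l)^{-1}$. Hence, for bounded $f$,
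$$\mathbb E f(\theta)=(1-b)^m\sum_{j\ge0}(\mathcal T^jf)(0),$$
and the series converges absolutely.

Put $y(\theta)=(1-|\theta|)x(\theta)$. Each member is selected with probability at least $x(\theta)$, so (1) gives $Q\ge|\theta|x+\mathcal Ty$. Thus $x-Q\le y-\mathcal Ty$. The series for $y-\mathcal Ty$ telescopes to $y(0)\le1$. ∎

**Theorem 5.** *If $\rho+\beta>1$, there are a parity query, a prior and a budget with $\mathrm{DS}(B)>\mathrm{OPT}(\rho,\beta B)$. Moreover, for $\ell=\frac12-\kappa$, every DSIC, ex post IR mechanism with $\mathbb E P\le B$ has*
$$\Pr[L(a)\le\ell]<\Pr[L^*_{\rho,\beta B}\le\ell].$$

*Proof.* Choose $b$ with $1-\rho<b<\beta$. Put $B=b/\beta<1$ and $M=\lceil m\rho^{-m}\rceil$. Draw the households' valuations independently as in Lemma 5.

Every household costs at most $\beta B$, and $W_\rho$ contains a whole household with probability at least $1-e^{-m}$. So the omniscient broker reaches $\ell$ with at least this probability, and
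$$\mathrm{OPT}(\rho,\beta B)\le\tfrac12-\kappa(1-e^{-m}).$$

For a truthful mechanism, summing Lemma 5 over the households gives
$$\mathbb E\,k(a)\le B+M(1-b)^m=B+o(1)\qquad(m\to\infty),$$
because $1-b<\rho$. By (6), it reaches $\ell$ with probability at most $B+o(1)$, and its expected loss is at least $\frac12-\kappa(B+o(1))$. As $B<1$, both claims hold for large $m$. ∎

**Instance 2: Count query.** The entries are independent fair bits, and $L(a)$ is the least mean squared error for their sum. The variance of the unbought bits gives a lower bound, and the Laplace mechanism gives an upper bound:
$$\frac{n-|S(a)|}4\le L(a)\le\frac{n-|S(a)|}4+2.\tag{7}$$

**Theorem 6.** *If $\rho\ln\frac1{1-\beta}>\beta$, there are a count query, i.i.d. valuations and a budget with $\mathrm{BAY}(B)>\mathrm{OPT}(\rho,\beta B)$.*

*Proof.* Put $q=1-\beta$ and $\Lambda=\ln(1/q)$. Let valuations have distribution function $F(t)=q/(1-t)$ on $[0,\beta]$, with an atom of mass $q$ at $0$. Their mean is $\beta-q\Lambda>0$. Set $B=\rho n(\beta-q\Lambda)/\beta$. With expected budget $\beta B$, the omniscient broker can buy all of $W_\rho$, which has expected size $\rho n$.

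The density $f$ satisfies $tf(t)+F(t)=f(t)$. By (1), an owner with interim selection probability $x$ receives on average at least
$$\int_0^\beta x(t)\big(tf(t)+F(t)\big)\,dt=\int_0^\beta x(t)f(t)\,dt\ge\mathbb E\,x(\theta)-q.$$
So a BIC, interim IR mechanism with $\mathbb E P\le B$ has
$$\mathbb E|S(a)|\le B+qn=\rho n-qn\Big(\frac{\rho\Lambda}\beta-1\Big).$$
The shortfall is linear in $n$, and (7) gives the claim for large $n$. ∎

## 9 Conclusion

For arbitrary queries, hidden valuations and privacy requirements can be offset by a larger market and budget. The exact trade-off is $\rho+\beta=1$ under dominant strategies, and $\rho\ln\frac1{1-\beta}=\beta$ for independent owners under Bayesian incentives.

Several questions remain. We have not determined the best constants in Theorem 2, though Theorem 5 rules out $\rho+\beta>1$. TQ is truthful in expectation over its tickets, and we do not know whether its guarantee is possible under a hard budget with truthfulness for every outcome of the coins. We make no claim about running time, since the mechanisms optimise over purchases for an arbitrary loss. Costs that are correlated with the data lie outside our model.

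## Appendix A. Proof of Theorem 2

The two-group mechanism of Section 5 fails when a few owners are indispensable, because they cannot belong to both groups. We add a third group on which both may draw. The following lemma shows that few of its members are needed. It is proved by coordinate induction in the style of Talagrand (1995).

**Lemma 6.** *Place each owner independently in $A_1$, $A_2$, $G_0$ or none of them, with probabilities $\frac16,\frac16,\frac13,\frac13$. Let $\mathcal F,\mathcal F'$ be families of sets of owners that are closed under taking supersets, and write $\nu(\mathcal F)=\Pr[W_{1/49}\in\mathcal F]$. With $\max\emptyset=0$,*
$$\mathbb E\max\big\{4^{-|J|}:J\subseteq G_0,\ A_1\cup J\in\mathcal F,\ A_2\cup J\in\mathcal F'\big\}\ge\sqrt{\nu(\mathcal F)\nu(\mathcal F')}.$$

*Proof.* The case $n=0$ is immediate. For $n\ge1$, let $\mathcal F_0\subseteq\mathcal F_1$ be the sections of $\mathcal F$ without and with owner $n$, and put $f_j=\sqrt{\nu(\mathcal F_j)}$. Define $f'_j$ likewise. We may assume $f_1f_1'>0$. Set
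$$x=f_0/f_1,\qquad y=f'_0/f'_1,\qquad u=\sqrt{xy},\qquad z=x+y-2xy\ge2u(1-u).$$

Condition on the position of owner $n$. If she is in $G_0$, we may omit her from $J$, or include her and lose a factor of 4. By induction, the left side divided by $f_1f_1'$ is at least
$$\frac{x+y}6+\frac{xy}3+\frac13\max\Big(xy,\frac14\Big)=u^2+\frac z6+\frac13\Big(\frac14-u^2\Big)^+.$$
Since $1+48x^2\le(1+6x)^2$ on $[0,1]$, the right side divided by $f_1f_1'$ is at most
$$\frac{(1+6x)(1+6y)}{49}=u^2+\frac{6z}{49}+\frac{1-u^2}{49}.$$
So it suffices to show that
$$\frac{13}{147}\,u(1-u)+\frac13\Big(\frac14-u^2\Big)^+\ge\frac{1-u^2}{49}.$$
The first term alone is enough when $u\ge3/10$, and the second alone is enough when $u\le3/10$. ∎

**The mechanism.** Put $b=B/6$. Assign the owners independently and uniformly to groups $G_0,G_1,G_2$. Give those in $G_1\cup G_2$ tickets uniform on $[0,2b]$. Independently draw an integer $k\ge0$ with $\Pr[k\ge j]=4^{-j}$, so that $\mathbb E k=1/3$.

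For $g\in\{1,2\}$, a *$g$-plan* is a purchase from $G_0\cup G_g$ with two properties:

- Its *side part*, on $G_0$, selects at most $k$ owners and costs at most $b$.
- Its *main part*, on $G_g$, has bill at most $2b$.

All ties below are broken by a fixed order on purchases. Let $a^g$ be the $g$-plan of least loss, and put $\ell_g=L(a^g)$. If $\ell_1\le\ell_2$, let $a^*$ have the least main bill among 1-plans with loss at most $\ell_2$. Otherwise let it have the least main bill among 2-plans with loss below $\ell_1$.

Buy the main part of $a^*$ and pay for it as in TQ. Also select every owner in the side part of $a^1$, $a^2$ or $a^*$, at exactly her reported privacy requirement. Her payment is defined below.

**Incentives.** Group $G_g$, for $g\in\{1,2\}$, faces TQ with budget $2b$. Its family consists of the main parts that meet the group's target when combined with some admissible side part. This family does not depend on the group's own reports or tickets, so Lemma 2 applies.

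For $i\in G_0$ we use the monotonicity argument of Lehmann, O'Callaghan and Shoham (2002). Fix the coins and the other reports. Raising her valuation or tightening her requirement only removes plans that select her. If she was unselected, then $a^1,a^2,a^*$ are unchanged and she remains so.

Hence, for each reported requirement $\varepsilon$, she has a threshold $\tau(\varepsilon)\in[0,b]$. She is selected when her reported valuation is below it, and not when it is above. The threshold is non-decreasing in $\varepsilon$. Paying it upon selection is truthful: understating $\varepsilon_i$ can only lower it, and overstating $\varepsilon_i$ gives infinite cost upon selection.

The mechanism instead pays her reported valuation $\theta_i$ when she is selected. Whether or not she is selected, it also pays her the expectation of $(\tau(\varepsilon_i)-\theta_i)^+$ over $k$, computed from the reports. Her expected payment is unchanged for every report. So the mechanism is DSIC and ex post IR.

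**Budget.** The main payments total at most $2b$. The three side parts cost at most $3b$. At most $3k$ side owners are selected, so the additional side payments total at most $3b\,\mathbb E k=b$. Thus $P\le6b=B$ always.

**Accuracy.** Since $L$ is non-increasing, the final loss is at most $\max(\ell_1,\ell_2)$. Fix $\ell$. Let $\mathcal F$ consist of the sets of owners from which some purchase has loss at most $\ell$ and cost at most $b$. Let $A_g$ be the owners of $G_g$ with tickets at most $b$.

Suppose some $J\subseteq G_0$ with $|J|\le k$ has both $A_1\cup J$ and $A_2\cup J$ in $\mathcal F$. Then $\ell_1,\ell_2\le\ell$. Averaging first over $k$ and then applying Lemma 6 with $\mathcal F'=\mathcal F$, this event has probability at least
$$\nu(\mathcal F)=\Pr[L^*_{1/49,\,b}\le\ell].$$

**Linear costs.** We adapt the logarithmic lower bound of Chan and Chen (2014). Fix $\rho,\beta>0$ and put $b=\beta B$. One owner holds a fair bit, which the broker must guess. The optimal error is $L(s)=1/(1+e^s)$, which is strictly decreasing. Let $E=\{1,\frac12,\dots,2^{-N}\}$, and let $x(v)$ be the expected level bought when her cost is $vs$.

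At $v=2^jb$, the omniscient broker buys level $2^{-j}$ with probability $\rho$. Matching it requires $x(2^jb)\ge\rho2^{-j}$. As $x$ is non-increasing, (1) shows that the expected payment at $v=0$ is at least
$$\sum_{j=1}^N2^{j-1}b\cdot\rho2^{-j}=\frac{N\rho b}2.$$
This exceeds $B$ for large $N$. ∎
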